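\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\GR}{GR}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dif}{\mathrm{d}_1}

\title{Normal equations and the covariance structure under which
two general ridge estimators coincide}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tsukuda and Kurata determined the dispersion matrices for which two general
ridge estimators agree at every observation. This paper gives a simpler proof
of their theorem, for arbitrary positive semidefinite ridge matrices.
After a change of variable in the residual, the condition is read off by
substituting one normal equation into the other. No inverse is computed, and
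Rao's theorem on least squares is obtained as a special case rather than used.
The same substitution also decides when the two residual sums of squares agree
as well, and gives the exact rank of the $L^2$ difference matrix of the two
estimators.

\medskip
\noindent MSC-2020. primary: 62J05. secondary: 62J07.\\
key words and phrases: General linear model; General ridge estimator;
Normal equation; Rao's covariance structure
\end{abstract}

\section{Introduction}\label{sec1}

The aim of this paper is to simplify the proof of a theorem of \cite{TK} on
general ridge estimators. The setting is the model
\[
y=X\beta+\varepsilon,\qquad {\sf E}[\varepsilon]=0,\qquad
{\sf E}[\varepsilon\varepsilon^\top]=\sigma^2\Omega,
\]
in which $X$ is $n\times k$ of rank $k<n$, $\sigma^2>0$ and
$\Omega\in\mathcal S^+(n)$. We write $\mathcal S^+(m)$ for the symmetric
positive definite matrices of order $m$, and $\mathcal S^N(m)$ for the positive
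semidefinite ones. We also fix an $n\times(n-k)$ matrix $Z$ of full column rank
with $X^\top Z=0$, so that $(X,Z)$ is nonsingular.
Each $\Psi\in\mathcal S^+(n)$ and $K\in\mathcal S^N(k)$ define a general ridge
estimator \citep{R76}
\[
\hat\beta(\Psi,K)=(X^\top\Psi^{-1}X+K)^{-1}X^\top\Psi^{-1}y .
\]
In other words, $\hat\beta(\Psi,K)$ is the unique solution $b$ of the normal
equation
\begin{equation}\label{NE}
X^\top\Psi^{-1}(y-Xb)=Kb .
\end{equation}
Given $K_1,K_2\in\mathcal S^N(k)$, the question is which $\Omega$ satisfy
\begin{equation}\label{EQ}
\hat\beta(\Omega,K_1)=\hat\beta(I,K_2)\quad\text{for all } y\in\R^n .
\end{equation}

With $K_1=K_2=0$, this asks when ordinary least squares gives the best linear
unbiased estimator; \cite{PS} survey that problem. The answer of \cite{R67} is
\begin{equation}\label{RCS}
\Omega=X\Gamma X^\top+Z\Delta Z^\top,\qquad
\Gamma\in\mathcal S^+(k),\quad \Delta\in\mathcal S^+(n-k).
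\end{equation}
\cite{TK} showed that the general case requires just one further condition,
$X^\top X\Gamma K_1=K_2$. Their proof is not long, but it has three
ingredients. It quotes Rao's result, in the form that \eqref{RCS} is equivalent
to $X^\top\Omega^{-1}Z=0$. It then inverts \eqref{RCS} explicitly. Finally, it
solves a matrix equation for $\Gamma K_1$ by a chain of rearrangements
involving the inverses of $\Gamma$, $X^\top X+K_2$ and $I+\Gamma K_1$.

Other criteria for \eqref{EQ} have been found since. \cite{MT} gave one in the
style of \cite{Kr}, checking its sufficiency directly and deducing its
necessity from the theorem of Tsukuda and Kurata. From that criterion,
\cite{M26} derived a commutation condition for $K_1=K_2$. A short direct
argument was given by \citet[Theorem 4.2]{M25} for the Bayes linear estimators
$WX^\top(\Psi+XWX^\top)^{-1}y$. Through $W=K^{-1}$ it applies to nonsingular
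ridge matrices, which leaves out Rao's case among others.

The proof in Section \ref{sec2} covers all $K_1$ and $K_2$ and needs none of
the three ingredients. We compare the two normal equations instead of their
solutions, and we write the residual $y-Xb$ as $\Omega u$. Then $\Omega$
disappears from the first equation and enters the second linearly, so that a
single substitution proves necessity and sufficiency together.
Both of the tools are classical. The variable $u$ is the one in the bordered
system of generalized least squares (see \citealp{R71}); for $K_1=0$, its use
amounts to the familiar fact that the best linear unbiased estimator sends
$Xb+\Omega Zw$ to $b$. The block form of $\Omega$ appears in \cite{Ku} and in
Section 4 of \cite{TK}. What we add is the observation that together they make
the ridge theorem immediate.

Sections \ref{sec3} and \ref{sec4} apply the substitution to the two companion
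problems of \cite{TK}, which concern residual sums of squares and the
classification of dispersion matrices. The proof of the main theorem does not
depend on them. Numbered results of other authors are cited from the arXiv
versions.

\section{Coincidence of two general ridge estimators}\label{sec2}

Since $(X,Z)$ is nonsingular, there are unique matrices $\Gamma,\Xi,\Delta$ with
\begin{equation}\label{BL}
\Omega=(X,Z)\begin{pmatrix}\Gamma&\Xi\\ \Xi^\top&\Delta\end{pmatrix}
\begin{pmatrix}X^\top\\ Z^\top\end{pmatrix}.
\end{equation}
The middle factor is congruent to $\Omega$, so $\Gamma$ and $\Delta$ are
positive definite. Thus \eqref{RCS} is exactly the case $\Xi=0$ of \eqref{BL}.

\begin{thm}[{\citealp[Theorem 1]{TK}}]\label{main}
Let $K_1,K_2\in\mathcal S^N(k)$. Then \eqref{EQ} holds if and only if $\Omega$
has the structure \eqref{RCS} and
\begin{equation}\label{KK}
X^\top X\Gamma K_1=K_2 .
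\end{equation}
\end{thm}

\begin{proof}
Replace the variables $(b,y)\in\R^k\times\R^n$ by $(b,u)$, where
$y=Xb+\Omega u$; this is a bijection. By \eqref{NE},
\begin{align}
b=\hat\beta(\Omega,K_1)\quad&\Longleftrightarrow\quad X^\top u=K_1b,\label{N1}\\
b=\hat\beta(I,K_2)\quad&\Longleftrightarrow\quad X^\top\Omega u=K_2b.\label{N2}
\end{align}
So \eqref{EQ} says that every solution $(b,u)$ of \eqref{N1} solves \eqref{N2}.
As $(X,Z)$ is nonsingular, \eqref{N1} has exactly one solution for each choice
of $b$ and $c=Z^\top u$. By \eqref{BL} we have
$X^\top\Omega u=X^\top X(\Gamma X^\top u+\Xi Z^\top u)$, so at that solution
\eqref{N2} reads
\begin{equation}\label{SUB}
X^\top X\Gamma K_1\,b+X^\top X\Xi\,c=K_2\,b .
\end{equation}
This holds for all $b$ and $c$ if and only if $X^\top X\Gamma K_1=K_2$ and
$\Xi=0$.
\end{proof}

When $K_1=K_2=0$, condition \eqref{KK} is automatic, and the classical theorem
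follows.

\begin{cor}[\citealp{R67}]
The estimators $\hat\beta(\Omega,0)$ and $\hat\beta(I,0)$ agree for all $y$ if
and only if $\Omega$ has the structure \eqref{RCS}.
\end{cor}

\begin{rem}
The criterion of \citet[Theorem 3.1]{MT} can be read from the same two
equations. Indeed, \eqref{EQ} equally says that every solution of \eqref{N2}
solves \eqref{N1}. This means that the rows of $(X^\top,-K_1)$ are linear
combinations of the rows of $(X^\top\Omega,-K_2)$. Transposing gives their
condition: $X=\Omega XG$ and $K_1=K_2G$ for some $k\times k$ matrix $G$.
\end{rem}

\begin{rem}\label{coord}
The proof attaches to each $y$ the vectors
\[
b=\hat\beta(\Omega,K_1),\qquad u=\Omega^{-1}(y-Xb),\qquad c=Z^\top u,
\]
and shows that the linear map $y\mapsto(b,c)$ is a bijection of $\R^n$ onto
$\R^k\times\R^{n-k}$, whether or not \eqref{EQ} holds. We keep this notation
in the next two sections.
\end{rem}

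\section{Coincidence of residual sums of squares}\label{sec3}

Put
$\GR(\Psi,K)=(y-X\hat\beta(\Psi,K))^\top\Psi^{-1}(y-X\hat\beta(\Psi,K))$.
We now ask when \eqref{EQ} holds together with
\begin{equation}\label{RSS}
\GR(\Omega,K_1)=\GR(I,K_2)\quad\text{for all } y\in\R^n .
\end{equation}
This was answered by \cite{Ka} for $K_1=K_2=0$ and by \citet[Theorem 4]{TK} in
general, while \cite{MT} characterized \eqref{RSS} on its own. In the
coordinates $(b,c)$ both sums of squares are block diagonal, which gives the
answer in the following form.

\begin{thm}\label{rss}
Let $K_1,K_2\in\mathcal S^N(k)$. Then \eqref{EQ} and \eqref{RSS} both hold if
and only if \eqref{RCS} and \eqref{KK} hold with
\[
\Delta=(Z^\top Z)^{-1}\quad\text{and}\quad K_1=K_2 .
\]
\end{thm}

\begin{proof}
By Theorem \ref{main} we may assume \eqref{EQ}, \eqref{RCS} and \eqref{KK}.
Transposing \eqref{KK} gives $K_1\Gamma X^\top X=K_2$. The common residual is
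$\Omega u=X\Gamma K_1b+Z\Delta c$, and hence
\begin{align*}
\GR(\Omega,K_1)&=u^\top\Omega u=b^\top K_1\Gamma K_1b+c^\top\Delta c,\\
\GR(I,K_2)&=u^\top\Omega^2u=b^\top K_2\Gamma K_1b+c^\top\Delta Z^\top Z\Delta c .
\end{align*}
All four coefficient matrices are symmetric, because
$K_2\Gamma K_1=K_1\Gamma X^\top X\Gamma K_1$. By Remark \ref{coord},
\eqref{RSS} is therefore equivalent to $\Delta=(Z^\top Z)^{-1}$ together with
\begin{equation}\label{third}
(K_1-K_2)\Gamma K_1=0 .
\end{equation}
Multiplying \eqref{third} on the right by $I-\Gamma X^\top X$ gives
$(K_1-K_2)\Gamma(K_1-K_2)=0$, which forces $K_1=K_2$ since $\Gamma$ is positive
definite. Conversely, $K_1=K_2$ implies \eqref{third}.
\end{proof}

\begin{rem}
Write $S=X^\top X$. In place of $K_1=K_2$, \cite{TK} have the condition
\[
M(S^{-1}\Gamma^{-1}S^{-1}-S^{-1})M=0,\qquad M=S-S(S+K_2)^{-1}S .
\]
Since $M=S(S+K_2)^{-1}K_2=K_2(S+K_2)^{-1}S$, both factors $M$ can be replaced
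by $K_2$. Under \eqref{KK} the result is \eqref{third}, so the two formulations
agree.
\end{rem}

\section{Rank criterion for dispersion matrices}\label{sec4}

When \eqref{EQ} fails, the failure can be graded by the rank of the $L^2$
difference matrix
\[
\dif(\Omega,K_1,K_2)={\sf E}[\delta\delta^\top],\qquad
\delta=\hat\beta(I,K_2)-\hat\beta(\Omega,K_1).
\]
For $K_1=K_2=0$ this rank is $\rk(X^\top\Omega Z)$, the criterion of \cite{Ku}.
It is one of two measures proposed by \cite{TK}, who studied them through
expansions for small $K_1$ and $K_2$. The difference between the two sides of
\eqref{SUB} determines it with no smallness assumption.

\begin{thm}\label{rank}
Let $K_1,K_2\in\mathcal S^N(k)$, and let $\Gamma$ be given by \eqref{BL}.
For every $\beta$ and $\sigma^2$,
\[
\rk\dif(\Omega,K_1,K_2)=\rk\bigl(X^\top X\Gamma K_1-K_2,\ X^\top\Omega Z\bigr).
\]
\end{thm}

\begin{proof}
In the notation of Remark \ref{coord},
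\[
(X^\top X+K_2)\delta=X^\top\Omega u-K_2b
=\bigl(X^\top X\Gamma K_1-K_2,\ X^\top X\Xi\bigr)
\begin{pmatrix}b\\ c\end{pmatrix}.
\]
The matrix ${\sf E}[yy^\top]=\sigma^2\Omega+X\beta\beta^\top X^\top$ is positive
definite and $y\mapsto(b,c)$ is a linear bijection, so the second moment matrix
of $(b,c)$ is positive definite too. Hence ${\sf E}[\delta\delta^\top]$ has the
same rank as $(X^\top X\Gamma K_1-K_2,\ X^\top X\Xi)$. Multiplying the second
block on the right by the nonsingular matrix $Z^\top Z$ turns it into
$X^\top\Omega Z$ and preserves the rank.
\end{proof}

\begin{rem}
Let $K_1=K_2=K\in\mathcal S^+(k)$, as in ordinary ridge regression. Then the
factor $K$ can be dropped from the first block $(X^\top X\Gamma-I)K$. Since
\[
(X^\top X\Gamma-I,\ X^\top X\Xi)(X,Z)^\top=X^\top(\Omega-I),
\]
we get $\rk\dif(\Omega,K,K)=\rk(\Omega X-X)$, which does not depend on $K$.
\end{rem}

\begin{thebibliography}{99}

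\bibitem[Kariya(1980)]{Ka}
Kariya, T. (1980). Note on a condition for equality of sample variances in a
linear model. \emph{J. Amer. Statist. Assoc.} \textbf{75}, 701--703.

\bibitem[Kruskal(1968)]{Kr}
Kruskal, W. (1968). When are Gauss--Markov and least squares estimators
identical? A coordinate-free approach. \emph{Ann. Math. Statist.} \textbf{39},
70--75.

\bibitem[Kurata(1998)]{Ku}
Kurata, H. (1998). A generalization of Rao's covariance structure with
applications to several linear models. \emph{J. Multivariate Anal.}
\textbf{67}, 297--305.

\bibitem[Mukasa(2025)]{M25}
Mukasa, H. (2025). Bayes linear estimator in the general linear model.
arXiv:2506.21192.

\bibitem[Mukasa(2026)]{M26}
Mukasa, H. (2026). Parameter-free conditions for equality of general ridge
estimators under spatial error models. arXiv:2601.18770.

\bibitem[Mukasa and Tsukuda(2025)]{MT}
Mukasa, H. and Tsukuda, K. (2025). Equality between two general ridge
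estimators and equivalence of their residual sums of squares.
\emph{Statist. Papers} \textbf{66}, article 27. arXiv:2405.20023.

\bibitem[Puntanen and Styan(1989)]{PS}
Puntanen, S. and Styan, G. P. H. (1989). The equality of the ordinary least
squares estimator and the best linear unbiased estimator.
\emph{Amer. Statist.} \textbf{43}, 153--161.

\bibitem[Rao(1967)]{R67}
Rao, C. R. (1967). Least squares theory using an estimated dispersion matrix
and its application to measurement of signals. In \emph{Proc. Fifth Berkeley
Symp. Math. Statist. Probab.}, Vol.~1, 355--372. University of California Press.

\bibitem[Rao(1971)]{R71}
Rao, C. R. (1971). Unified theory of linear estimation.
\emph{Sankhy\=a Ser. A} \textbf{33}, 371--394.

\bibitem[Rao(1976)]{R76}
Rao, C. R. (1976). Estimation of parameters in a linear model.
\emph{Ann. Statist.} \textbf{4}, 1023--1037.

\bibitem[Tsukuda and Kurata(2020)]{TK}
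Tsukuda, K. and Kurata, H. (2020). Covariance structure associated with an
equality between two general ridge estimators. \emph{Statist. Papers}
\textbf{61}, 1069--1084. arXiv:1705.02761.

\end{thebibliography}

\end{document}
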